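# A Short Proof of the Composition Theorem for Streaming CW-Privacy

Claude

*Autonomous unpublished manuscript*

## 1 Characterize Privacy by Ratios

This section reduces coupled-worlds privacy (CW-P) to a comparison of point probabilities. Section 2 uses the reduction to reprove the composition theorem of [1, Theorem 4], for a window sliding over independent blocks, under the support and ratio assumptions of that paper. As there, all state spaces are finite.

The idea is to read the outputs from newest to oldest. Later outputs never use the oldest block of the current window, so conditioning on them only changes the distribution of the auxiliary information. The theorem then follows from the chain rule.

### 1.1 Case of two distributions

For $a,a',\eta\ge 0$, write $a\approx_\eta a'$ if $a\le e^\eta a'$ and $a'\le e^\eta a$. This relation is preserved by sums, and its parameters add under products. In particular, if two distributions satisfy $P(y)\approx_\eta Q(y)$ at every point $y$, then $P(S)\approx_\eta Q(S)$ for every set $S$.

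### 1.2 Case of CW-P

CW-P is due to Bassily, Groce, Katz and Smith [2]. Let $\Delta$ be a class of distributions of a database $X$ with auxiliary information $Z$. Let $\Gamma$ be a set of pairs $(priv,alt)$, where $priv(X)$ is a secret and $alt(X)$ is a scrubbed database.

Fix a member of $\Delta$, a member of $\Gamma$, and a value of $(priv(X),Z)$ of positive probability. Let $P^0$ and $P^1$ be the conditional laws of a mechanism's output on $X$ and on $alt(X)$. The mechanism is *$(\epsilon,\delta,\Delta,\Gamma)$-CW private* if, for all these choices and all sets $S$,

$$P^0(S)\le e^\epsilon P^1(S)+\delta\qquad\text{and}\qquad P^1(S)\le e^\epsilon P^0(S)+\delta .$$

Taking complements gives the form used in [1]. By Section 1.1, both inequalities hold with $\delta=0$ once $P^0(y)\approx_\epsilon P^1(y)$ for every $y$.

## 2 Composition of CW-P on a stream, in reverse time

**Problem setting**

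A window holds $n$ rows, and its oldest $cn$ rows are replaced at each step, where $k=1/c$ is an integer. Cut the stream into blocks $B_1,\dots,B_{t+k-1}$ of $cn$ rows. The window at step $i$ is

$$X_i=(B_i,Z_i),\qquad Z_i=(B_{i+1},\dots,B_{i+k-1}).$$

Its auxiliary information is $Z_i$, written $X_{i\downarrow}$ in [1]. The real and scrubbed outputs of a mechanism $M$ are

$$Y_i^0=M(X_i),\qquad Y_i^1=M(alt(X_i)),$$

with fresh coins at each step. As in [1], the composite query $G$ returns $(Y_1^b,\dots,Y_t^b)$ in world $b\in\{0,1\}$, and its auxiliary information is $Z_t$.

**Notations and definitions**

Fix a member of $\Delta$, a member of $\Gamma$ and a value of the secret. All probabilities are conditional on this value. Following the proofs in [1], we omit it from the notation and take the blocks to be independent under this conditioning (see Remark 2). They need not be identically distributed. Auxiliary values always range over those of positive probability. Put

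$$q_i^b(y\mid z)=\Pr[Y_i^b=y\mid Z_i=z].$$

**Assumptions**

There is a set $\mathcal W$ of outputs such that, for all $i,b,z,z'$:

1. $q_i^b(\cdot\mid z)$ has support $\mathcal W$;
2. $q_i^0(y\mid z)\approx_{\epsilon_{max}}q_i^1(y\mid z)$ for all $y\in\mathcal W$;
3. $q_i^0(y\mid z)\approx_{\gamma}q_i^1(y\mid z')$ for all $y\in\mathcal W$.

These follow from the three assumptions of [1], with the same constants. That paper states 2 and 3 as upper bounds on $q_i^0/q_i^1$, and its equation (1) also requires $q_i^0(y\mid z)\ge q_i^1(y\mid z)$. Both sides of this last inequality sum to one over $y$, so $q_i^0=q_i^1$ and the reverse bounds follow. Our proof does not need this equality.

The parameter $\delta_{max}$ of [1] is the largest of the shifts in its equation (2). We use only that $\delta_{max}\ge0$, which follows by taking $S=\emptyset$ there.

**Lemma 1.** *Let $E$ be an event of positive probability that is determined by the blocks after $B_i$ and the coins after step $i$. Then*

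$$\Pr[Y_i^b=y\mid E]=\sum_w \Pr[Z_i=w\mid E]\;q_i^b(y\mid w).$$

*Proof.* Write $Y_i^b=f(U,Z_i)$, where $U$ consists of $B_i$ and the coins of step $i$. Since $U$ is independent of $(Z_i,\mathbf 1_E)$, we have $\Pr[Y_i^b=y\mid Z_i=w,E]=\Pr[f(U,w)=y]=q_i^b(y\mid w)$. Average over the values $w$ that are possible given $E$. ∎

**Theorem 1.** *In the setting above, with blocks independent given the secret and under Assumptions 1–3, $G$ is $(\epsilon_t,\delta_t,\Delta,\Gamma)$-CW private with*

$$\epsilon_t=\epsilon_{max}+(t-1)\gamma\qquad\text{and}\qquad\delta_t=0\le t\,\delta_{max}.$$

*Proof.* Fix $z$ and $(y_1,\dots,y_t)\in\mathcal W^t$. By Assumption 1, no other sequence occurs in either world. The chain rule, starting from the newest output, gives

$$\Pr[Y_1^b=y_1,\dots,Y_t^b=y_t\mid Z_t=z]=\prod_{i=1}^t a_i^b,$$

where

$$a_i^b=\Pr[Y_i^b=y_i\mid Y_{i+1}^b=y_{i+1},\dots,Y_t^b=y_t,\ Z_t=z].$$

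By Lemma 1, $a_i^b$ is an average of values of $q_i^b(y_i\mid\cdot)$. In particular it is positive, so each successive conditioning is legitimate.

By Assumption 3, every value of $q_i^0(y_i\mid\cdot)$ is within a factor $e^\gamma$ of every value of $q_i^1(y_i\mid\cdot)$. The same then holds for the two averages, whatever their weights, so $a_i^0\approx_\gamma a_i^1$. For $i=t$ we have $a_t^b=q_t^b(y_t\mid z)$, so Assumption 2 gives $a_t^0\approx_{\epsilon_{max}}a_t^1$. Multiplying,

$$\prod_{i=1}^t a_i^0\;\approx_{\epsilon_{max}+(t-1)\gamma}\;\prod_{i=1}^t a_i^1 .$$

Summing over the sequences in any set $S$ gives both privacy inequalities. ∎

This proves Theorem 4 of [1] in full. If one drops the requirement $q_i^0\ge q_i^1$ from [1] and keeps only its upper bounds, the same lines give $P^0(S)\le e^{\epsilon_t}P^1(S)$, which is the direction argued there.

**Relation to earlier work**

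The only earlier proof of this theorem that we know is the one in [1]. It is phrased through privacy regions and their tangent lines, in the manner of Kairouz, Oh and Viswanath [3], and it has three stages:

1. An induction bounds the ratio of joint probabilities under two different auxiliary values.
2. A second expansion of that ratio treats equal auxiliary values.
3. Another induction tracks the supports of the joint laws in order to bound $\delta_t$.

The proof above needs neither the regions nor these stages. Each factor is bounded directly by an assumption, so no estimate on joint laws is carried from one step to the next. The resulting bound is pointwise, so there is no shift to estimate.

The use of the oldest block as the source of randomness, and Assumption 3, come from [1]. Composition by refreshing the data between queries goes back to Bhaskar et al. [4]. Multiplying conditional likelihood ratios is the classical composition argument for differential privacy [5]. Choquette-Choo et al. [6, Section 3] analyze correlated outputs by conditioning each one on the *earlier* outputs. Our contribution is to condition on the *later* outputs, the order in which Lemma 1 applies.

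**Remarks on the assumptions**

The proof of Theorem 1 does not depend on these remarks.

*Remark 1 (outputs outside $\mathcal W$).* The argument also covers a setting in which an additive term is needed. Weaken Assumption 1 to say that each $q_i^b(\cdot\mid z)$ is positive on $\mathcal W$ and has mass at most $\delta$ outside it. The bound on $\mathcal W^t$ is unchanged. Lemma 1 with $E=\{Z_t=z\}$ gives $\Pr[Y_i^b\notin\mathcal W\mid Z_t=z]\le\delta$. By a union bound, $G$ is $(\epsilon_{max}+(t-1)\gamma,\ t\delta,\ \Delta,\Gamma)$-CW private.

*Remark 2 (independence given the secret).* For i.i.d. rows, this independence holds whenever the secret is a fixed row, a fixed set of rows, or a function of one block. The proofs in [1] use it when they give the oldest block the weight $\Pr[X_{t1}=z*]$ regardless of $X_{t\downarrow}$.

Without it the statement is false. Take $n=k=2$, $t=3$, fair bits as rows, and the secret $B_1\oplus B_2\oplus B_3$. Let $M(X_i)=B_i$, and let $alt$ flip every bit. Given the secret and $Z_i$, the output $Y_i^b$ is a fair bit. So Assumptions 1–3 hold for any $\gamma>0$, with $\epsilon_{max}=\delta_{max}=0$. Yet the three outputs have opposite parities in the two worlds, so $P^0$ and $P^1$ have disjoint supports.

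*Remark 3 (the term $(t-1)\gamma$ is attained).* Equal one-step laws do not force equal joint laws. Take $n=k=2$ and a constant secret. Let $B_i=(s_i,u_i)$ consist of independent bits with $\Pr[s_i=1]=1/2$ and $\Pr[u_i=1]=e^{-\gamma}$. Let $M(X_i)=s_i\wedge(s_{i+1}\vee u_i)$, and let $alt(X_i)$ flip $s_i$.

In both worlds, $q_i^b(1\mid z)$ equals $1/2$ if $s_{i+1}=1$ and $e^{-\gamma}/2$ otherwise. Since $2-e^{-\gamma}\le e^\gamma$, the assumptions of [1] hold with $\epsilon_{max}=\delta_{max}=0$. An output of $1$ at step $i+1$ forces $s_{i+1}=1$ in the real world and $s_{i+1}=0$ in the scrubbed world. For the all-ones sequence, therefore, $a_i^0=1/2$ and $a_i^1=e^{-\gamma}/2$ for $i<t$, while $a_t^0=a_t^1$. The ratio is exactly $e^{(t-1)\gamma}$.
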